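\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\Vlo}{\underline V_\gamma}
\newcommand{\Vup}{\overline V_\gamma}
\newcommand{\Tlo}{\underline T_\gamma}
\newcommand{\Tup}{\overline T_\gamma}
\newcommand{\cell}[1]{[\![#1]\!]}

\title{A Short Proof of Sound Bounds on Discounted Reach--Avoid Value
Functions for Discrete-Time Systems with Finite Control Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reach-avoid value function measures the margin by which a control system
can, or cannot, reach a target without failing on the way. Tabbara, Badr, and
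Sibai showed that, for deterministic discrete-time systems with a finite
control set and a discount factor in $(0,1)$, two suitably initialized value
iterations on a grid abstraction converge monotonically and enclose this
function at every iteration. Their proof combines two inductions with the
contraction mapping theorem, and it imports the Bellman optimality equation of
the concrete system. In this paper, we give a shorter, self-contained proof of
the full theorem that does not need that equation. We compare the two abstract
fixed points directly with the values of individual policies, using one
elementary comparison principle of a classical kind. The same proof gives the
lower bound for infinite control sets. The same principle also gives their
error bound for uniform grids on an invariant domain, when the control set is
finite and the discount factor times the Lipschitz constant of the dynamics is
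at most one.
\end{abstract}

\noindent\textbf{Keywords:} Hamilton-Jacobi reachability analysis, Discrete
abstractions, Comparison principle

\section{Introduction}

Safety-critical controllers are often required to steer a system into a target
set while keeping it out of a failure set. Hamilton-Jacobi (HJ) reachability
analysis~\cite{mitchell,fisac} encodes such a requirement in a value function
$V_\gamma$. Its sign tells whether a state belongs to the reach-avoid set
(RAS), and its magnitude gives a margin. In practice, $V_\gamma$ is
approximated on a grid, and the result is a certificate only if the
discretization error is accounted for.

Tabbara, Badr, and Sibai~\cite{tbs} account for this error by running a
pessimistic and an optimistic value iteration on a finite abstraction. Their
main theorem~\cite[Theorem~1]{tbs} concerns deterministic discrete-time
systems with a finite control set and a discount factor $\gamma\in(0,1)$. It
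states that, from suitable initializations, the first iteration increases to a
lower bound on $V_\gamma$ and the second decreases to an upper bound. Their
proof compares every iterate with $V_\gamma$. To do so, it needs to know that
$V_\gamma$, which is defined as a supremum over policies, solves a Bellman
optimality equation. That is a separate theorem, which they take
from~\cite{li}.

In this paper, we make the comparison first and take the supremum over
policies last. The value of a \emph{fixed} policy satisfies a one-step
recursion simply because the minimum distributes over the maximum. Viewed as
piecewise constant functions of the concrete state, the upper abstract fixed
point is a supersolution of this recursion for every policy, and the lower one
is a subsolution for a greedy policy. A subsolution never exceeds a
supersolution, so both bounds follow.

Our contributions are as follows:
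\begin{itemize}
\item We prove~\cite[Theorem~1]{tbs} under its original assumptions,
including the existence and uniqueness of the fixed points
(Theorem~\ref{thm:main}). The proof dispenses with the Bellman equation for
$V_\gamma$, the contraction mapping theorem, and the soundness induction over
the iterates. The whole argument is in Section~\ref{sec:bounds} and relies on
no cited result.
\item We show that the lower bound for infinite control sets and the
classification guarantees of~\cite{tbs} for $\gamma\in(0,1)$ follow at once
from this proof (Corollary~\ref{cor:lower} and Theorem~\ref{thm:sound}).
\item We use the same comparison to reprove the error
bound~\cite[Theorem~3]{tbs} for finite control sets, uniform grids, and an
invariant domain (Theorem~\ref{thm:error}). We assume $\gamma L_f\le1$, where
$L_f$ is the Lipschitz constant of the dynamics, and we do not need to show
that $V_\gamma$ is Lipschitz continuous.
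\end{itemize}

\section{Related Work}

The statements that we prove are due to~\cite{tbs}, whose proof of the main
theorem is the only one that we know of. Our tools are standard in dynamic
programming and symbolic control. What we add is the observation that they
suffice for this theorem when applied to one policy at a time.

\subsection{Hamilton-Jacobi reachability analysis}

Li et al.~\cite{li} introduce the discounted value function used here and
establish its Bellman equation and, when $\gamma L_f<1$, its Lipschitz
continuity. Their derivation begins by splitting off the first step of a
trajectory, and then exchanges the optimization over policies for an
optimization over the first action. We use the splitting and avoid the
exchange.

From~\cite{tbs}, we keep the reason why the iterates are monotone. That paper
also follows greedy abstract policies in the concrete system, to bound
target-reaching times from cells with a positive lower bound and, with a fixed
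choice of a cell for each state, to treat the undiscounted avoid
problem~\cite[Propositions~4 and~6]{tbs}. We use the same kind of policy to
prove the discounted reach-avoid lower bound itself, whatever its sign.

\subsection{Symbolic control synthesis}

Property~\eqref{eq:succ} below is the transition condition in the feedback
refinement relations of Reissig, Weber, and Rungger~\cite{frr}. Reissig and
Rungger~\cite[Theorem~V.2]{soc} compare concrete and abstract optimal costs by
means of a fixed-point characterization of the value function. Closest to our
soundness step is the work of Legat, Jungers, and
Bouchat~\cite[Theorems~6 and~8]{legat}. They transfer Bellman inequalities of
both directions to a concrete system by composing with the abstraction map.
Egidio, Lima, and Jungers~\cite{egidio} extend one direction to overlapping
cells. These comparisons concern additive costs. We apply the composition idea
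to the reach-avoid recursion of a fixed policy.

\subsection{Other related work}

Inequality~\eqref{eq:shift} combines the monotonicity and discounting
conditions of Blackwell~\cite{blackwell}. Proposition~\ref{prop:comparison},
and its use to verify bounds on the values of policies, are classical in
discounted dynamic programming~\cite{blackwell,denardo,bertsekas}. Theiler and
Kantaros~\cite[Theorem~1]{theiler} recently proved a version for safety values
of autonomous systems, using the contraction mapping theorem. We include a
direct proof. The two envelopes in Appendix~\ref{app:error} come from the
usual construction of Lipschitz extensions~\cite{mcshane}.

\section{Preliminaries}

We work in the setting of~\cite{tbs}. We write $a\wedge b:=\min\{a,b\}$ and
$a\vee b:=\max\{a,b\}$. Inequalities between functions are pointwise, and
$\|\cdot\|$ is the infinity norm. Consider the system
\[
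x_{t+1}=f(x_t,u_t),\qquad x_t\in\R^n,\quad u_t\in\U,
\]
and a compact domain $\X\subseteq\R^n$. Two bounded functions
$l,r:\R^n\to\R$ define the failure set
$\mathcal F:=\{l\le0\}\supseteq\R^n\setminus\X$ and the target set
$\mathcal T:=\{r>0\}\subseteq\X$. On $\X$, the functions $f(\cdot,u)$, $l$,
and $r$ have Lipschitz constants $L_f$, $L_l$, and $L_r$.

A policy is a map $\pi:\R^n\to\U$, and $\xi_x^\pi=\{x_t\}_{t\ge0}$ is the
trajectory that it generates from $x_0=x$. Throughout the paper,
$\gamma\in(0,1)$. The \emph{reach-avoid measure} is
\begin{equation}\label{eq:g}
g_\gamma(\xi_x^\pi,t):=\gamma^tr(x_t)\wedge
\min_{0\le\tau\le t}\gamma^\tau l(x_\tau).
\end{equation}
The \emph{value of the policy} $\pi$ and the \emph{value function} are
\begin{equation}\label{eq:V}
J_\pi(x):=\sup_{t\ge0}g_\gamma(\xi_x^\pi,t),\qquad
V_\gamma(x):=\sup_\pi J_\pi(x).
\end{equation}
Both lie between $l\wedge r$ and $l$, so they are bounded. The RAS
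$\mathcal R$ consists of the states $x$ for which some $\xi_x^\pi$ and some
$t$ satisfy $x_t\in\mathcal T$ and $x_0,\dots,x_t\notin\mathcal F$. This
condition says exactly that $g_\gamma(\xi_x^\pi,t)>0$, so
$\mathcal R=\{V_\gamma>0\}$. We write $\mathcal L:=\R^n\setminus\mathcal R$.

\section{Discrete Abstractions}
\label{sec:abstraction}

We recall the abstraction $(S,A,\Delta)$ of~\cite{tbs}. The finite set $S$
has one state $s$ for each cell $\cell s$ of a grid. The cells are nonempty,
may overlap, and have union $\X$. One more state $s_\bot$ stands for
$\cell{s_\bot}:=\R^n\setminus\X$. The action set $A\subseteq\U$ is finite and
nonempty. For $s\ne s_\bot$ and $a\in A$, let $R(s,a)$ be any set containing
$\{f(x,a):x\in\cell s\}$, and put
\[
\Delta(s,a):=\{s'\in S:\cell{s'}\cap R(s,a)\ne\emptyset\},\qquad
\Delta(s_\bot,a):=\{s_\bot\}.
\]
All these successor sets are nonempty, because the sets $\cell{s'}$ cover
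$\R^n$.

For a cell $s$ with center $x_c(s)$ and largest half side length
$\varepsilon(s)$, let $\underline l(s)$ and $\overline l(s)$ be
$l(x_c(s))\mp L_l\varepsilon(s)$, and let $\underline r(s)$ and
$\overline r(s)$ be $r(x_c(s))\mp L_r\varepsilon(s)$. Let
$\underline l(s_\bot)=\underline r(s_\bot)=\underline c$ and
$\overline l(s_\bot)=\overline r(s_\bot)=\overline c$, where
$[\underline c,\overline c]$ contains all values of $l$ and $r$ outside $\X$.
Then, for all $s\in S$ and $x\in\cell s$,
\begin{equation}\label{eq:labels}
\underline l(s)\le l(x)\le\overline l(s),\qquad
\underline r(s)\le r(x)\le\overline r(s).
\end{equation}

\section{Value Function Bounds}
\label{sec:bounds}

The abstract Bellman operators act on functions $W:S\to\R$ by
\begin{align}
(\Tlo W)(s)&:=\max_{a\in A}\Bigl[\underline l(s)\wedge
\Bigl(\underline r(s)\vee\min_{s'\in\Delta(s,a)}\gamma W(s')\Bigr)\Bigr],
\label{eq:Tlo}\\
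(\Tup W)(s)&:=\max_{a\in A}\Bigl[\overline l(s)\wedge
\Bigl(\overline r(s)\vee\max_{s'\in\Delta(s,a)}\gamma W(s')\Bigr)\Bigr].
\label{eq:Tup}
\end{align}
Since $c\wedge(c\vee z)=c$, neither operator depends on the successors of
$s_\bot$. We may therefore redefine $\Delta(s_\bot,a):=S$ without changing
them. Then, for all $s,s'\in S$ and $a\in A$, with no exception for $s_\bot$,
\begin{equation}\label{eq:succ}
x\in\cell s\ \text{ and }\ f(x,a)\in\cell{s'}
\quad\Longrightarrow\quad s'\in\Delta(s,a).
\end{equation}
For a policy $\pi$ and a function $W:\R^n\to\R$, we also define
\[
(B_\pi W)(x):=l(x)\wedge\bigl(r(x)\vee\gamma W(f(x,\pi(x)))\bigr).
\]

\begin{proposition}[Comparison]\label{prop:comparison}
Let $F$ be $\Tlo$, $\Tup$, or $B_\pi$. If $W$ and $Z$ are bounded,
$W\le FW$, and $FZ\le Z$, then $W\le Z$.
\end{proposition}

\begin{proof}
Each value of $FW$ is built by finitely many minima and maxima from constants
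and values of $\gamma W$. If no argument of a minimum or maximum grows by more
than $\gamma d$, then neither does the result. Hence, for any two functions
$W,Z$ and any constant $d\ge0$,
\begin{equation}\label{eq:shift}
W\le Z+d\quad\Longrightarrow\quad FW\le FZ+\gamma d.
\end{equation}
For $W$ and $Z$ as in the statement, take the least $d\ge0$ with $W\le Z+d$.
Then $W\le FW\le FZ+\gamma d\le Z+\gamma d$. Thus $d\le\gamma d$, and so
$d=0$.
\end{proof}

Next, we prove the main theorem of~\cite{tbs}.

\begin{theorem}[{\cite[Theorem~1]{tbs}}]\label{thm:main}
Let $\gamma\in(0,1)$, let $\U$ be finite, and let $A=\U$. Define
\[
\Vlo^{(0)}:=\underline l\wedge\underline r,\qquad
\Vup^{(0)}:=\overline l,\qquad
\Vlo^{(k+1)}:=\Tlo\Vlo^{(k)},\qquad
\Vup^{(k+1)}:=\Tup\Vup^{(k)}.
\]
The operators $\Tlo$ and $\Tup$ have unique fixed points $\Vlo$ and $\Vup$, to
which the respective iterates converge uniformly on $S$. For all $k\ge0$,
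$s\in S$, and $x\in\cell s$,
\[
\Vlo^{(k)}(s)\le\Vlo^{(k+1)}(s)\le\Vlo(s)\le V_\gamma(x)
\le\Vup(s)\le\Vup^{(k+1)}(s)\le\Vup^{(k)}(s).
\]
In particular, every pair of iterates is a pair of sound bounds on $V_\gamma$.
\end{theorem}

\begin{proof}
\emph{Step 1: The iterates.}
Both operators preserve order, by~\eqref{eq:shift} with $d=0$. For every $W$,
\[
\Vlo^{(0)}\le\Tlo W\le\underline l
\qquad\text{and}\qquad
\overline l\wedge\overline r\le\Tup W\le\Vup^{(0)}.
\]
So the iterates are bounded, $\Vlo^{(0)}\le\Vlo^{(1)}$, and
$\Vup^{(1)}\le\Vup^{(0)}$. Applying the operators $k$ times to these two
inequalities shows that both sequences are monotone. They therefore converge,
and do so uniformly because $S$ is finite. The limits are fixed points because
the operators are continuous, and Proposition~\ref{prop:comparison} shows that
there are no others. It remains to prove $\Vlo(s)\le V_\gamma(x)\le\Vup(s)$.

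\smallskip\noindent
\emph{Step 2: The value of a fixed policy.}
Let $x_1=f(x,\pi(x))$. By~\eqref{eq:g}, we have
$g_\gamma(\xi_x^\pi,0)=l(x)\wedge r(x)$ and
$g_\gamma(\xi_x^\pi,t+1)=l(x)\wedge\gamma g_\gamma(\xi_{x_1}^\pi,t)$.
Taking the supremum over time gives
\[
J_\pi(x)=\bigl(l(x)\wedge r(x)\bigr)\vee
\bigl(l(x)\wedge\gamma J_\pi(x_1)\bigr)=(B_\pi J_\pi)(x).
\]

\smallskip\noindent
\emph{Step 3: Soundness.}
Fix $s\in S$ and $x\in\cell s$. Choose $q:\R^n\to S$ with $y\in\cell{q(y)}$
for all $y$ and with $q(x)=s$. Let $\pi$ be a policy with values in $A$, let
$y\in\R^n$, and write $\sigma=q(y)$ and $a=\pi(y)$. By~\eqref{eq:succ},
$q(f(y,a))\in\Delta(\sigma,a)$. Together with~\eqref{eq:labels}, this gives,
for every $W:S\to\R$,
\[
\underline l(\sigma)\wedge\Bigl(\underline r(\sigma)\vee
\min_{s'\in\Delta(\sigma,a)}\gamma W(s')\Bigr)
\le\bigl(B_\pi(W\circ q)\bigr)(y)\le
\overline l(\sigma)\wedge\Bigl(\overline r(\sigma)\vee
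\max_{s'\in\Delta(\sigma,a)}\gamma W(s')\Bigr).
\]
For $W=\Vup$, the right side is at most $\Vup(\sigma)$, whatever $a$ is. For
$W=\Vlo$, the left side equals $\Vlo(\sigma)$ if $a$ attains the maximum
in~\eqref{eq:Tlo} at $\sigma$. Let $\pi^*$ be a policy that picks such an
action at every $y$. We have shown that
\[
\Vlo\circ q\le B_{\pi^*}(\Vlo\circ q)
\qquad\text{and}\qquad
B_\pi(\Vup\circ q)\le\Vup\circ q.
\]
By Step~2 and Proposition~\ref{prop:comparison},
\begin{equation}\label{eq:policy}
\Vlo\circ q\le J_{\pi^*}\qquad\text{and}\qquad J_\pi\le\Vup\circ q.
\end{equation}
At $x$, the first inequality gives $\Vlo(s)\le V_\gamma(x)$. Since $A=\U$,
the second holds for every policy, which gives $V_\gamma(x)\le\Vup(s)$.
\end{proof}

\begin{corollary}[{\cite[Corollary~1]{tbs}}]\label{cor:lower}
Let $\gamma\in(0,1)$, let $\U$ be arbitrary, and let $A\subseteq\U$ be finite
and nonempty. Then every conclusion of Theorem~\ref{thm:main} holds, except
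possibly the upper bounds on $V_\gamma(x)$.
\end{corollary}

\begin{proof}
Only the last sentence of the preceding proof uses $A=\U$.
\end{proof}

\begin{remark}
Step~2 asks for less than the equation imported in~\cite{tbs}, namely
\[
V_\gamma(x)=\sup_{u\in\U}\bigl[l(x)\wedge
\bigl(r(x)\vee\gamma V_\gamma(f(x,u))\bigr)\bigr].
\]
To prove ``$\ge$'' in this equation, one would like to apply $u$ and then
follow a nearly optimal policy from $f(x,u)$. If the trajectory returns to
$x$, the resulting controls need not come from any map $\R^n\to\U$. Nor can
one simply delete cycles, since this can lower the discounted measure: at an
equilibrium with $l=1$ and $r=-1$, the measure $-\gamma^t$ increases with $t$.
A further argument is thus needed to show that such maps suffice. Our proof
never joins two policies, so the question does not arise.
\end{remark}

\section{Value Iteration and Soundness Guarantees}

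We now recover the other two theorems of~\cite{tbs}. Given tolerances
$\underline\delta^*,\overline\delta^*>0$, Algorithm~1 of that paper stops at
the first $k\ge1$ with
\[
\|\Vlo^{(k)}-\Vlo^{(k-1)}\|\le\underline\delta^*
\qquad\text{and}\qquad
\|\Vup^{(k)}-\Vup^{(k-1)}\|\le\overline\delta^*,
\]
and returns $\Vlo^{\mathrm{cons}}:=\Vlo^{(k)}$ and
$\Vup^{\mathrm{cons}}:=\Vup^{(k)}$. Such a $k$ exists because both sequences
converge.

\begin{theorem}[{\cite[Theorem~2]{tbs}}]\label{thm:sound}
Let $\gamma\in(0,1)$ and $s\in S$. If $\Vlo^{\mathrm{cons}}(s)>0$, then
$\cell s\subseteq\mathcal R$. If $\U$ is finite, $A=\U$, and
$\Vup^{\mathrm{cons}}(s)\le0$, then $\cell s\subseteq\mathcal L$.
\end{theorem}

\begin{proof}
Since $\mathcal R=\{V_\gamma>0\}$, the two claims follow from
Corollary~\ref{cor:lower} and Theorem~\ref{thm:main}, respectively.
\end{proof}

Proposition~\ref{prop:comparison} also limits how conservative the bounds can
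be. The next result is stated in~\cite{tbs} for $\gamma L_f<1$.

\begin{theorem}[{cf.~\cite[Theorem~3]{tbs}}]\label{thm:error}
Let $\gamma\in(0,1)$ satisfy $\gamma L_f\le1$, let $\U$ be finite, let $A=\U$,
and suppose that $f(\X\times\U)\subseteq\X$. Suppose also that, for every cell
$s$ and every $a\in A$,
\[
\varepsilon(s)=\varepsilon\qquad\text{and}\qquad
R(s,a)=\{y\in\X:\|y-f(x_c(s),a)\|\le L_f\varepsilon\}.
\]
Put $L:=L_l\vee L_r$. Then, for all $s\ne s_\bot$ and $x\in\cell s$, both
$\Vlo(s)$ and $\Vup(s)$ are within $2L\varepsilon/(1-\gamma)$ of
$V_\gamma(x)$, and
\[
|\Vlo^{\mathrm{cons}}(s)-V_\gamma(x)|\le
\frac{2L\varepsilon+\gamma\underline\delta^*}{1-\gamma},\qquad
|\Vup^{\mathrm{cons}}(s)-V_\gamma(x)|\le
\frac{2L\varepsilon+\gamma\overline\delta^*}{1-\gamma}.
\]
If $\Vlo^{\mathrm{cons}}(s)\le0<\Vup^{\mathrm{cons}}(s)$, then $|V_\gamma(x)|$
is at most the larger of these two bounds.
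\end{theorem}

\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

\section{Conclusion}

We gave a self-contained proof that the two value iterations of~\cite{tbs}
converge monotonically and, for a finite control set with $A=\U$, enclose the
discounted reach-avoid value function. Working with one policy at a time
removes the need for the optimality equation of the concrete system. One
comparison principle then gives the uniqueness of the fixed points, their
soundness, and, under the assumptions of Theorem~\ref{thm:error}, their
accuracy. By~\eqref{eq:policy}, the proof also exhibits a policy whose value
is at least the lower bound. The principle needs $\gamma<1$, and we have not
addressed the undiscounted results of~\cite{tbs}.

\begin{thebibliography}{99}

\bibitem{bertsekas}
D.~P. Bertsekas.
\emph{Abstract Dynamic Programming}.
Athena Scientific, third edition, 2022.

\bibitem{blackwell}
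D.~Blackwell.
Discounted dynamic programming.
\emph{Annals of Mathematical Statistics}, 36(1):226--235, 1965.

\bibitem{denardo}
E.~V. Denardo.
Contraction mappings in the theory underlying dynamic programming.
\emph{SIAM Review}, 9(2):165--177, 1967.

\bibitem{egidio}
L.~N. Egidio, T.~A. Lima, and R.~M. Jungers.
State-feedback abstractions for optimal control of piecewise-affine systems.
In \emph{IEEE Conference on Decision and Control}, pages 7455--7460, 2022.

\bibitem{fisac}
J.~F. Fisac, M.~Chen, C.~J. Tomlin, and S.~S. Sastry.
Reach-avoid problems with time-varying dynamics, targets and constraints.
In \emph{Hybrid Systems: Computation and Control}, pages 11--20, 2015.

\bibitem{legat}
B.~Legat, R.~M. Jungers, and J.~Bouchat.
Abstraction-based branch and bound approach to Q-learning for hybrid optimal
control.
arXiv:2011.11029, 2020.

\bibitem{li}
J.~Li, D.~Lee, J.~Lee, K.~S. Dong, S.~Sojoudi, and C.~Tomlin.
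Certifiable reachability learning using a new Lipschitz continuous value
function.
arXiv:2408.07866, 2024.

\bibitem{mcshane}
E.~J. McShane.
Extension of range of functions.
\emph{Bulletin of the American Mathematical Society}, 40(12):837--842, 1934.

\bibitem{mitchell}
I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin.
A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous
dynamic games.
\emph{IEEE Transactions on Automatic Control}, 50(7):947--957, 2005.

\bibitem{soc}
G.~Reissig and M.~Rungger.
Symbolic optimal control.
arXiv:1709.07333, 2017.

\bibitem{frr}
G.~Reissig, A.~Weber, and M.~Rungger.
Feedback refinement relations for the synthesis of symbolic controllers.
arXiv:1503.03715, 2015.

\bibitem{tbs}
I.~Tabbara, E.~Badr, and H.~Sibai.
A quantitative approach to reach--avoid reachability analysis for
discrete-time nonlinear control systems.
arXiv:2511.15238, 2025.

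\bibitem{theiler}
S.~Theiler and Y.~Kantaros.
Pick two: Soundness, depth, and contraction in learned Hamilton--Jacobi safety
values.
arXiv:2612.35355, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:error}}
\label{app:error}

\begin{proof}
In this proof, $s$ and $s'$ range over $S\setminus\{s_\bot\}$. No cell has
$s_\bot$ as a successor, because $R(s,a)\subseteq\X$. Since $\X$ is invariant,
$B_\pi$ acts on bounded functions on $\X$. The identity $J_\pi=B_\pi J_\pi$
and Proposition~\ref{prop:comparison} hold there with the same proofs.

\smallskip\noindent
\emph{Step 1: An error allowance.}
For every cell $s$ and every $x\in\X$, not necessarily in $\cell s$, put
\[
e(s,x):=L\|x-x_c(s)\|+\frac{1+\gamma}{1-\gamma}\,L\varepsilon.
\]
This function has two properties:
\begin{enumerate}
\item[(i)] $\underline l(s)$ and $\overline l(s)$ are within $e(s,x)$ of
$l(x)$, and likewise for $r$.
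\item[(ii)] If $s'\in\Delta(s,a)$, then $\gamma e(s',f(x,a))\le e(s,x)$.
\end{enumerate}
Property (i) holds because $e(s,x)\ge L\|x-x_c(s)\|+L\varepsilon$. For (ii),
the cell $\cell{s'}$ meets $R(s,a)$, so
$\|f(x,a)-x_c(s')\|\le L_f\|x-x_c(s)\|+L_f\varepsilon+\varepsilon$. Using
$\gamma L_f\le1$, we obtain
\[
\gamma e(s',f(x,a))\le L\|x-x_c(s)\|+(1+\gamma)L\varepsilon
+\gamma\,\frac{1+\gamma}{1-\gamma}\,L\varepsilon=e(s,x).
\]

\smallskip\noindent
\emph{Step 2: Comparison.}
Define two bounded functions on $\X$ by
\[
W(x):=\max_s\bigl(\Vup(s)-e(s,x)\bigr),\qquad
Z(x):=\min_s\bigl(\Vlo(s)+e(s,x)\bigr).
\]
For each $x\in\X$, take a cell $s$ attaining $W(x)$. By~\eqref{eq:Tup}, there
are $a\in A$ and $s'\in\Delta(s,a)$ with
\[
\Vup(s)=\overline l(s)\wedge\bigl(\overline r(s)\vee\gamma\Vup(s')\bigr).
\]
Set $\hat\pi(x):=a$, and define $\hat\pi$ arbitrarily outside $\X$. By (ii),
$\gamma\Vup(s')-e(s,x)\le\gamma W(f(x,a))$. Subtracting $e(s,x)$ from the last
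display and using (i) therefore gives $W(x)\le(B_{\hat\pi}W)(x)$. By
Proposition~\ref{prop:comparison}, $W\le J_{\hat\pi}\le V_\gamma$ on $\X$.

Now let $\pi$ be any policy. For $x\in\X$, take a cell $s$ attaining $Z(x)$,
put $a=\pi(x)$, and let $s'$ minimize $\Vlo$ over $\Delta(s,a)$.
By~\eqref{eq:Tlo},
\[
\Vlo(s)\ge\underline l(s)\wedge\bigl(\underline r(s)\vee\gamma\Vlo(s')\bigr).
\]
By (ii), $\gamma\Vlo(s')+e(s,x)\ge\gamma Z(f(x,a))$. Adding $e(s,x)$ to the
last display and using (i) gives $Z(x)\ge(B_\pi Z)(x)$. By
Proposition~\ref{prop:comparison}, $J_\pi\le Z$ for every $\pi$, so
$V_\gamma\le Z$ on $\X$.

Consequently, $\Vup(s)-e(s,x)\le V_\gamma(x)\le\Vlo(s)+e(s,x)$ for every cell
$s$ and every $x\in\X$. If $x\in\cell s$, then
$e(s,x)\le2L\varepsilon/(1-\gamma)$. Together with Theorem~\ref{thm:main},
this proves the claim about the fixed points.

\smallskip\noindent
\emph{Step 3: The returned iterates.}
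As in~\cite{tbs}, we finish with the usual stopping estimate. Let $k$ be the
last iteration, and let $d:=\|\Vlo^{(k)}-\Vlo\|$. Then
$\|\Vlo^{(k-1)}-\Vlo\|\le d+\underline\delta^*$, so~\eqref{eq:shift} gives
$d\le\gamma(d+\underline\delta^*)$, that is,
$d\le\gamma\underline\delta^*/(1-\gamma)$. In the same way,
$\|\Vup^{(k)}-\Vup\|\le\gamma\overline\delta^*/(1-\gamma)$. Adding these
errors to those of Step~2 proves the two displayed bounds of the theorem.
Finally, if $\Vlo^{\mathrm{cons}}(s)\le0<\Vup^{\mathrm{cons}}(s)$, then
\[
V_\gamma(x)-\Vup^{\mathrm{cons}}(s)<V_\gamma(x)\le
V_\gamma(x)-\Vlo^{\mathrm{cons}}(s),
\]
which gives the last claim.
\end{proof}

\end{document}
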